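# SIMULTANEOUS ARC TOLERANCES FOR NETWORK FLOW PROBLEMS WITHIN A POLYLOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

Let $\bar x$ be an optimal solution of a separable convex cost flow problem with $m$ arcs and finite capacities. Suppose that the marginal costs of all arcs may be wrong at once, those of arc $e$ by at most $\rho_e$ in either direction. We study the set of vectors $\rho$ for which $\bar x$ is sure to cost at most $\Delta$ more than the true optimum. For every $\Delta\ge0$, we characterize this set up to a scaling factor $O(\log^2m)$ in terms of node potentials and undirected cycles. For rational piecewise linear costs, we obtain polynomial time $O(\log^2m)$-approximations of the largest simultaneous tolerance and of the $\ell_1$ diameter of the set of near-optimal flows. The main tool is a capacitated, averaged analogue of the nowhere-zero flow theorems. We also show that our characterization can be off by a factor $\Omega(\sqrt{\log m})$.

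## 1. Introduction

Let $G=(N,A)$ be a directed network with a capacity and a convex cost function on each arc. The separable convex cost flow (SCCF) problem asks for a cheapest flow that meets given supplies and demands. Let $\bar x$ be an optimal flow. The costs are usually estimates, and all of them are uncertain together. Given a bound $\rho_e$ on the error in the marginal costs of each arc $e$, let $\Lambda(\rho)$ be the largest amount by which $\bar x$ can exceed the optimum under the true costs. The *simultaneous tolerance set* for a permitted loss $\Delta$ is
$$\mathcal T(\Delta)=\{\rho\ge0:\Lambda(\rho)\le\Delta\}.$$
It is important to allow $\Delta>0$. With differentiable costs, an arbitrarily small error on a cycle of arcs strictly between their bounds can destroy exact optimality.

Shier and Witzgall [21] computed single-arc tolerances relative to an optimal basis. Under degeneracy these may be too small. Sokkalingam and Sharma [23] characterized the exact single-arc tolerances of SCCF by nonsingleton shortest distances. Wendell [24] introduced a tolerance approach for simultaneous errors, and Ravi and Wendell [16] specialized it to networks. That approach again preserves a basis, and it allows no loss.

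Without a basis, the simultaneous problem is hard. Arkin and Papadimitriou [1] showed that detecting a negative cycle in a mixed graph is NP-complete, and this reduces to deciding whether $\Lambda(\rho)>0$. Király [12] gave a fixed-parameter algorithm for their problem. Averbakh and Lebedev [3] proved hardness for the related regret problem in linear programming. Unless P = NP, the loss itself therefore cannot be approximated within any factor, and one has to approximate $\mathcal T(\Delta)$ instead.

A closely related question is how far apart two optimal or near-optimal flows can be. Khot and Naor [11] approximate the $\ell_1$ diameter of a convex body in $\mathbb R^m$ within $O(\sqrt{m/\log m})$. Semidefinite rounding, as in Nemirovski et al. [14], does much better for centrally symmetric polytopes, but flow polytopes need not be symmetric. For the diameter, and for tolerances with $\Delta>0$, we know of no earlier factor for general networks below a power of $m$.

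In this paper, we define a bound $B(\rho)$ by node potentials and undirected cycles. For all finite capacities and all finite convex costs, we prove that
$$\Lambda(\rho)\le B(\rho)\le\Lambda(\alpha\rho),\qquad\alpha=O(\log^2m).\tag{1.1}$$
For piecewise linear costs, $B$ is given by a linear program of polynomial size.

The proof rests on a theorem about circulations. If each arc can be saturated by some circulation within given symmetric bounds, then one random circulation within these bounds uses, in expectation, a fraction $\Omega(1/\log^2m)$ of every bound. For equal bounds, the nowhere-zero flow theorems of Jaeger [9] and Seymour [20] give a constant fraction. Chandrasekaran et al. [5] study costs on such flows, still with equal bounds. For unequal bounds, we show that no constant fraction is possible.

Section 2 collects notation and known results. Section 3 reduces (1.1) to the circulation theorem and gives the lower bounds. Section 4 constructs the circulation, and Section 5 discusses what remains open.

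## 2. Notation and background

We use the following notation:

(i) $G=(N,A)$ is connected and has no loops, $|N|=n$, and $|A|=m\ge2$;

(ii) $u_e<\infty$ is the capacity of arc $e$, and $C_e:\mathbb R\to\mathbb R$ is its convex cost;

(iii) $\nabla\pi_e=\pi(i)-\pi(j)$ for a node potential $\pi$ and an arc $e=(i,j)$;

(iv) a *circulation* is a vector $y\in\mathbb R^A$, of arbitrary signs, that conserves flow at every node;

(v) *cycles* and *cuts* are taken in the underlying undirected graph;

(vi) $|y|$ and vector inequalities are read componentwise, $w(F)=\sum_{e\in F}w_e$, and logarithms have base 2.

SCCF is the problem
$$\text{Minimize }C(x)=\sum_{e\in A}C_e(x_e)\tag{2.1}$$
subject to $0\le x\le u$ and a prescribed net outflow at each node. We fix an optimal solution $\bar x$.

**2.1. Cycle loads.** Give each cycle $W$ a weight $\lambda_W\ge0$. We call the vector $w_e=\sum_{W\ni e}\lambda_W$ a *cycle load*. By flow decomposition, $|y|$ is a cycle load for every circulation $y$.

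**Theorem 2.1** (Seymour [19]). *For $w\ge0$, the following are equivalent:*

(a) *$w$ is a cycle load;*

(b) *$w_e\le w(\delta\setminus e)$ for every cut $\delta$ and every $e\in\delta$;*

(c) *for every arc $e$, some circulation $y$ has $|y|\le w$ and $y_e=w_e$.*

The equivalence of (b) and (c) is the max-flow min-cut theorem.

**2.2. Optimality conditions.**

**Theorem 2.2** (see Rockafellar [17]). *A feasible flow $x$ is optimal if and only if there is a potential $\pi$ such that each $x_e$ minimizes $C_e(t)-t\nabla\pi_e$ between the bounds of arc $e$.*

The amount by which $\bar x_e$ misses this condition at the price $p$ is
$$g_e(p)=\max_{0\le t\le u_e}\{p(t-\bar x_e)-C_e(t)+C_e(\bar x_e)\}.\tag{2.2}$$
The function $g_e$ is convex and nonnegative.

**2.3. Weighted graphs.** In an undirected graph, *splitting off* at a node $v$ takes the same weight from two edges $iv$ and $vj$, which may coincide, and puts it on a new edge $ij$. Loops are discarded.

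**Theorem 2.3.** *Let $H$ be an undirected multigraph on at most $n$ nodes, with positive rational edge weights $c$.*

(a) (Mader [13].) *Any node can be isolated by finitely many rational splittings at that node, without lowering the minimum cut between any two other nodes.*

(b) *If every cut has weight at least $\gamma>0$, there is a random spanning tree that contains each edge set $F$ with probability at most $\prod_{a\in F}(2c_a/\gamma)$.*

(c) (Karger and Stein [10].) *Under the same assumption, at most $n^{2k}$ cuts have weight at most $k\gamma$, for each integer $k\ge1$.*

(d) (Gale; see [18].) *Node imbalances with sum zero can be routed by a flow $f$ with $|f|\le c$ if and only if the net imbalance across each cut is at most its weight. This also holds for real weights.*

Part (a) is Mader's theorem applied after scaling the weights to even integers. Part (b) combines the tree packing theorem of Nash-Williams and Tutte [18] with the negatively correlated rounding of Chekuri et al. [6].

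## 3. Simultaneous arc tolerance analysis

A *$\rho$-perturbation* replaces each $C_e$ by a convex function $\hat C_e$ such that $\hat C_e-C_e$ is $\rho_e$-Lipschitz. Its *loss* is $\hat C(\bar x)-\min_x\hat C(x)$, and $\Lambda(\rho)$ is the largest loss of a $\rho$-perturbation.

**Property 3.1.** We have
$$\Lambda(\rho)=\max_{x\text{ feasible}}\{\rho\cdot|x-\bar x|-C(x)+C(\bar x)\}.\tag{3.1}$$
In particular, $\Lambda(2\rho)\ge2\Lambda(\rho)$.

*Proof.* For fixed $x$, the expression in braces bounds $\hat C(\bar x)-\hat C(x)$. Adding the linear term $-\rho_e\operatorname{sign}(x_e-\bar x_e)\,t$ to each $C_e(t)$ gives equality. The last assertion follows from $C(x)\ge C(\bar x)$. □

We say that a vector $s\ge0$ *covers* $\rho$ if $s(W)\ge\rho(W)$ for every cycle $W$. Then $s\cdot w\ge\rho\cdot w$ for every cycle load $w$. Define
$$B(\rho)=\inf_{\pi,\ s\text{ covers }\rho}\ \sum_{e\in A}\max\{g_e(\nabla\pi_e+s_e),\ g_e(\nabla\pi_e-s_e)\}.\tag{3.2}$$
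The sum is zero exactly when $\pi$ satisfies the optimality conditions with a margin $s_e$ on each arc. A cover lets arcs without a margin borrow from other arcs on their cycles.

**Lemma 3.2.** *A vector $s$ covers $\rho$ if and only if there are potentials $\psi^e$, one for each arc $e$, such that*
$$\sum_{e\in A}\bigl|\rho_e\mathbf 1_{a=e}-\nabla\psi^e_a\bigr|\le s_a\qquad\text{for all }a\in A.\tag{3.3}$$

*Proof.* Potential differences sum to zero around a cycle $W$. Hence, for each $e\in W$,
$$\rho_e\le\sum_{a\in W}|\rho_e\mathbf 1_{a=e}-\nabla\psi^e_a|.$$
Summing over $e\in W$ shows that (3.3) implies $\rho(W)\le s(W)$.

Conversely, the vectors $s$ for which (3.3) is solvable form an upward closed polyhedron $P$. Suppose that a cover $s$ lies outside $P$. Then some $h\ge0$ has $h\cdot s<\min_{s'\in P}h\cdot s'$. By linear programming duality, applied to each $\psi^e$ separately, this minimum is $\rho\cdot w$, where $w_e$ is the largest value of $y_e$ over circulations with $|y|\le h$.

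All these circulations satisfy $|y|\le w$, so $w$ is a cycle load by Theorem 2.1(c). Since $w\le h$, we get $\rho\cdot w\le s\cdot w\le s\cdot h$, a contradiction. □

Lemma 3.2 has an interpretation in prices. If the costs change by linear terms with slopes $|\eta_e|\le\rho_e$, use the potential $\pi+\sum_{e:\rho_e>0}(\eta_e/\rho_e)\psi^e$. Its duality gap with $\bar x$ is at most the sum in (3.2). Thus $B$ comes from an affine decision rule in the sense of Ben-Tal et al. [4].

Call a number $\kappa\ge1$ *admissible* for $G$ if, for every cycle load $w$ and every $\rho\ge0$, some circulation $y$ satisfies
$$|y|\le w,\qquad\rho\cdot|y|\ge\rho\cdot w/\kappa.\tag{3.4}$$
This number controls the quality of $B$ for all costs and capacities on $G$.

**Theorem 3.3.** *If $\kappa$ is admissible, then $\Lambda(\rho)\le B(\rho)\le\Lambda(2\kappa\rho)$ for all $\rho\ge0$. Hence $B(\rho)\le\Delta$ is sufficient for $\rho\in\mathcal T(\Delta)$ and necessary for $2\kappa\rho\in\mathcal T(\Delta)$.*

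*Proof.*

*Sufficiency.* Let $s$ cover $\rho$, let $x$ be feasible, and put $y=x-\bar x$. Then $\rho\cdot|y|\le s\cdot|y|$ and $\nabla\pi\cdot y=0$. The expression in (3.1) is therefore at most
$$\sum_e\bigl[(\nabla\pi_e+s_e\operatorname{sign}y_e)\,y_e-C_e(x_e)+C_e(\bar x_e)\bigr].$$
By (2.2), this is at most the sum in (3.2).

*Necessity.* Bound each maximum in (3.2) by the sum of its two terms, and expand both by (2.2). This gives
$$B(\rho)\le\inf_{\pi,s}\ \max_{0\le t^\pm\le u}\bigl[\nabla\pi\cdot(t^++t^--2\bar x)+s\cdot(t^+-t^-)-C(t^+)-C(t^-)+2C(\bar x)\bigr].$$
The bracket is affine in $(\pi,s)$. It is continuous and concave in $(t^+,t^-)$, which ranges over a compact convex set. By the minimax theorem [22], we may exchange the infimum and the maximum.

Write a maximizer of the exchanged problem as $t^\pm=z\pm h$. Its infimum over $(\pi,s)$ is finite, so $z-\bar x$ is a circulation and $h\ge0$. By linear programming duality, the minimum of $s\cdot h$ over covers equals $\rho\cdot w$ for some cycle load $w\le h$. Hence
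$$B(\rho)\le2\rho\cdot w-C(z+h)-C(z-h)+2C(\bar x).\tag{3.5}$$

Choose $y$ by (3.4). Both $z+y$ and $z-y$ are feasible. Convexity on each arc and the triangle inequality give
$$C(z+y)+C(z-y)\le C(z+h)+C(z-h),\qquad|z+y-\bar x|+|z-y-\bar x|\ge2|y|.$$
Insert the two flows in (3.1), with $\kappa\rho$ in place of $\rho$, and add. It follows that $2\Lambda(\kappa\rho)$ is at least the right side of (3.5). Property 3.1 completes the proof. □

The same argument measures the spread of the near-optimal flows. Let $\operatorname{diam}(\rho,\Delta)$ be the maximum of $\rho\cdot|x'-x''|$ over feasible flows $x',x''$ of cost at most $C(\bar x)+\Delta$. Let $D$ be the maximum of $2\rho\cdot w$ over feasible flows $z$ and cycle loads $w$ with
$$0\le z\pm w\le u,\qquad C(z+w)+C(z-w)\le2C(\bar x)+2\Delta.\tag{3.6}$$

**Corollary 3.4.** *If $\kappa$ is admissible, then $D/(2\kappa)\le\operatorname{diam}(\rho,\Delta)\le D$.*

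*Proof.* For the upper bound, take $z=(x'+x'')/2$ and $w=|x'-x''|/2$. By separability, $C(z+w)+C(z-w)=C(x')+C(x'')$.

For the lower bound, take an optimal pair $(z,w)$ and choose $y$ by (3.4). The flows $z\pm y$ have nonnegative excess costs with sum at most $2\Delta$. Their midpoints with $\bar x$ therefore have excess at most $\Delta$, and these midpoints differ by $y$. □

We next show that some loss of accuracy is unavoidable. Let $\theta^*(\rho,\Delta)=\sup\{\theta:\theta\rho\in\mathcal T(\Delta)\}$ be the *largest simultaneous tolerance* in the direction $\rho$.

**Theorem 3.5.**

(a) *For each $k\ge1$, there is an instance with linear costs and fewer than $4^{k+1}$ arcs in which $B(\rho)>\Lambda(\theta\rho)$ for all $0\le\theta<\sqrt k$. Every admissible number for its network is at least $\sqrt k$.*

(b) *For linear costs and $\Delta=1$, it is NP-hard to approximate $\theta^*$ within any constant factor below $17/16$.*

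*Proof.* In both parts we specify a width $w_e$ for each arc and take zero costs, $u=2w$ and $\bar x=w$. Then $\Lambda(\rho)$ is the maximum of $\rho\cdot|y|$ over circulations with $|y|\le w$, and $g_e(p)=w_e|p|$.

(a) The example is a flow version of the diamond graphs of Newman and Rabinovich [15]. Let $G_0(c)$ be one arc of width $c$ between terminals $i$ and $j$. To form $G_k(c)$, take two new nodes $v,v'$. Put a copy of $G_{k-1}(c/2)$ on each of the pairs $(i,v)$, $(i,v')$, $(v,j)$, $(v',j)$, and add a *cross arc* $(v,v')$ of width $c$.

Our network is $G_k(1)$ with a return arc $(j,i)$ of width 1. At depth $d=0,\dots,k-1$ it has $4^d$ cross arcs of width $2^{-d}$. Give these arcs $\rho_e=2^{-d}$, and all other arcs $\rho_e=0$. Then $\rho\cdot w=k$.

Each copy with parameter $c$ can carry $c$ units between its terminals, saturating all its arcs other than cross arcs. Its own cross arc can be saturated by returning $c/2$ units through each terminal. So $w$ is a cycle load by Theorem 2.1. Every cover thus has $s\cdot w\ge k$, and $B(\rho)\ge k$.

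Now fix a circulation with $|y|\le w$. Descend through the copies, choosing one of the four subcopies uniformly at each step. Let $M_d$ be the net flow through the copy reached at depth $d$, divided by $2^{-d}$. Flow conservation makes $M_0,\dots,M_k$ a martingale, and $|M_k|\le1$.

Consider a cross arc $e$ at depth $d$. The ratio $y_e/2^{-d}$ is half the difference of the two possible values of $M_{d+1}$ on the subcopies at $v$. Up to sign, the same holds at $v'$. Hence $|y_e|/2^{-d}$ is at most the conditional mean of $|M_{d+1}-M_d|$ in this copy. Therefore
$$\rho\cdot|y|\le\sum_{d<k}\mathbb E|M_{d+1}-M_d|\le\Bigl(k\sum_{d<k}\mathbb E(M_{d+1}-M_d)^2\Bigr)^{1/2}\le\sqrt k.$$
Both assertions follow.

(b) Given an undirected graph, turn each edge into an arc of width 1 with $\rho_e=0$. Join a new node to each old node $v$ by an arc of width $\deg v$ with $\rho_e=1$. Any values in $[-1,1]$ on the old arcs extend uniquely to a circulation with $|y|\le w$. So
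$$\Lambda(\rho)=\max_{\sigma\in\{\pm1\}^V}\sum_{ij}|\sigma_i-\sigma_j|,$$
where $V$ is the old node set. This is twice the size of a maximum cut. Since $\theta^*=1/\Lambda(\rho)$, Håstad's theorem on maximum cuts [8] applies. □

## 4. Construction of the circulation

We now show that $\kappa=O(\log^2m)$ is admissible. Giving the cycles of a load independent random directions does not suffice. An arc on $r$ cycles of equal weight would then use only about $1/\sqrt r$ of its load. We instead treat arcs of comparable load together, in two steps:

(1) we divide the graph into well-connected pieces whose total demand on each edge is at most twice its weight;

(2) in each piece, we add many sampled circulations and reroute their sum.

**4.1. Dividing a graph into pieces.** Let $H$ be an undirected graph with positive rational weights $c$. Let $T$ be a set of *marked* edges such that
$$\tfrac34\le c_e\le2,\qquad c(\delta\setminus e)\ge\tfrac34\qquad\text{for every }e\in T\text{ and every cut }\delta\ni e.\tag{4.1}$$
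A *routed edge* is a weighted edge together with a walk in $H$ between its ends. The *usage* of an edge $a$ by a family of routed edges is the sum of their weights, each counted as often as its walk traverses $a$.

**Lemma 4.1.** *There are a partition of the nodes of $H$ and, on each part $U$, a graph $H_U$ of routed edges with rational weights, such that the following hold.*

(a) *The usage of each edge $a$ by all the graphs $H_U$ together is at most $2c_a$.*

(b) *Every cut of $H_U$ has weight at least $1/144$.*

(c) *Every marked edge $e$ belongs to some $H_U$, with weight $c_e$ and with itself as its walk. No other edge of this $H_U$ is routed through $e$. Every cut of $H_U$ that contains $e$ has weight at least $1/2$ outside $e$.*

*Proof.* We maintain a graph $H'$ of routed edges on the nodes not yet placed in a part. Initially $H'=H$. We keep two invariants:

(I) the usage by $H'$, plus half the usage by the graphs $H_U$ already produced, is at most $c$;

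(II) each marked edge $e$ not yet placed is in $H'$, with its own weight and walk, and every cut of $H'$ containing it has weight at least $c_e+3/4$.

By (I), no other edge of $H'$ is routed through such an edge $e$.

Write $c'$ for the weights of $H'$ and $d(X)$ for the weight of the edges of $H'$ leaving a node set $X$. Put $\beta=1/36$. Choose an inclusion-minimal nonempty set $S$ with $d(S)\le\beta$. One exists because the whole node set qualifies. Fix $v\in S$ and put $\varphi=d(S)$.

*Routing the boundary to $v$.* Let each edge leaving $S$ supply its weight at its end in $S$, and let $v$ demand $\varphi$. For nonempty $X\subseteq S\setminus v$, minimality gives $d(S\setminus X)>\beta\ge\varphi$. This says that the supply in $X$ is less than the weight between $X$ and $S\setminus X$. Hence the supplies can be routed inside $S$ by a flow $f$ with $|f|\le c'$.

Choose a rational such flow minimizing
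$$\sum_a\max\{0,\ |f_a|-c'_a/2\}.$$
Theorem 2.2 gives a potential $\pi$ on $S$ with two properties. An edge whose ends have equal potentials has $|f_a|\le c'_a/2$. Every other edge inside $S$ carries at least $c'_a/2$ from its higher end to its lower end.

For any threshold, the net flow from the nodes above it to the rest of $S$ is at most $\varphi$. So the edges inside $S$ crossing the threshold have weight at most $2\varphi$. Let $Y$ consist of all nodes of $S$ with one given potential. Counting the edges to higher nodes, to lower nodes and out of $S$, we get $d(Y)\le5\beta$.

*Forming the parts.* Starting from each such $Y$, split a set in two whenever the subgraph it induces has a cut of weight below $\beta/4$. Suppose that $Y$ ends in $k\ge2$ parts. Each part $U$ has $d(U)>\beta$, by the minimality of $S$. Thus
$$k\beta<\sum_Ud(U)\le5\beta+(k-1)\beta/2,$$
and $k<9$. It follows, also when $k=1$, that every part has $d(U)\le9\beta=1/4$.

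Let $H_U$ be the subgraph of $H'$ induced by $U$. It satisfies (b) by construction. A marked edge is too heavy to leave $U$. Passing from $H'$ to $H_U$ lowers the weight leaving any subset of $U$ by at most $1/4$. So (c) follows from (II).

*Updating $H'$.* Decompose $f$ into paths, discarding cycles. Extend the edges leaving $S$ along these paths to $v$, dividing their weights accordingly. Delete the edges inside $S$ and the nodes of $S\setminus v$.

Invariant (I) persists, because $f$ uses at most half the weight of an edge inside a part and at most the full weight of any other edge. The new graph has the same cut weights as the old one with $S$ contracted to $v$. Finally, isolate and delete $v$ by Theorem 2.3(a), concatenating walks at each splitting. This does not raise any usage. Neither contraction nor splitting lowers a minimum cut between two remaining nodes, and neither touches a remaining marked edge. So (II) persists as well.

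We repeat until no nodes remain. Then (I) gives (a). □

**4.2. A circulation on one piece.** We use Jaeger's parity argument [9] on a sampled subgraph. The sampled flow may greatly exceed the weights of light edges, so it must be rerouted. Sampling a tree, counting cuts and repairing imbalances is the method of Asadpour et al. [2]. Splitting off was combined with cut counting by Fung and Harvey [7].

The new difficulty is that rerouting can cancel the flow on the marked edges. We overcome it by adding $R$ samples before rerouting. The flow on a marked edge then grows like $\sqrt R$, while its correction stays $O(\log n)$.

**Lemma 4.2.** *There is an absolute constant $K$ such that each graph $H_U$ of Lemma 4.1, with weights $c$, has a random circulation $y$ satisfying $|y|\le(K\log n)\,c$ and $\mathbb E|y_e|\ge1$ for each of its marked edges $e$.*

*Proof.* In this proof, $T$ denotes the marked edges of $H_U$.

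*One sample.* Draw a spanning tree by Theorem 2.3(b), with $\gamma=1/144$. Independently, draw each unmarked edge $a$ with probability $\min\{1,c_a\}$. Let $Q$ be the set of unmarked edges obtained in either draw.

Fix $e\in T$ and condition on the tree. If $e$ is a bridge in the union of $T$ and the tree, the corresponding cut of $H_U$ contains no other marked edge. Its unmarked edges then have weight at least $1/2$. The second draw misses all of them with probability at most $\exp(-1/2)<2/3$. So $e$ lies on a cycle of $Q\cup T$ with probability at least $1/3$.

Choose uniformly a subset of $Q\cup T$ in which all degrees are even. These subsets form a vector space over $\mathrm{GF}(2)$, so an edge lying on a cycle is chosen with probability $1/2$. Give the chosen edges an Eulerian orientation, send one unit along each, and multiply the result by a uniform random sign. We obtain a symmetric random circulation with values $0,\pm1$. It is nonzero on each marked edge with probability at least $1/6$.

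*The sum of the samples.* Put
$$\zeta=2016\log n,\qquad R=\lceil(40\zeta)^2\rceil.$$
Let $Z$ be the sum of $R$ independent samples, with sets $Q_1,\dots,Q_R$. For $e\in T$, put $\sigma^2=\mathbb EZ_e^2\ge R/6\ge1$. Independence and symmetry give $\mathbb EZ_e^4\le\sigma^2+3\sigma^4\le4\sigma^4$. By Hölder's inequality,
$$\mathbb E|Z_e|\ge\frac{(\mathbb EZ_e^2)^{3/2}}{(\mathbb EZ_e^4)^{1/2}}\ge\frac\sigma2.\tag{4.2}$$

*The cuts.* For a cut $\delta$, let $q(\delta)=\sum_i|Q_i\cap\delta|$. For each of the two draws, expand the product of $1+\mathbf 1_{a\text{ drawn}}$ over $a\in\delta\setminus T$. Theorem 2.3(b) then gives
$$\mathbb E\,2^{|Q\cap\delta|}\le\prod_{a\in\delta\setminus T}(1+288c_a)(1+c_a)\le2^{420\,c(\delta\setminus T)}.$$
Put $k=\lceil144\,c(\delta)\rceil$. Lemma 4.1(b) gives $k\le288\,c(\delta)$. By Markov's inequality, $q(\delta)$ exceeds $420R\,c(\delta\setminus T)+7k\log n$ with probability at most $n^{-7k}$. By Theorem 2.3(c), at most $n^{2k}$ cuts have a given value of $k$. Hence, outside an event of probability at most $\sum_{k\ge1}n^{-5k}\le1/31$,
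$$q(\delta)\le420R\,c(\delta\setminus T)+\zeta\,c(\delta)\qquad\text{for every cut }\delta.\tag{4.3}$$

*Rerouting.* If (4.3) fails, put $y=0$. Otherwise write $Z=Z'+Z''$, where $Z'$ is supported on the marked edges and $Z''$ on the unmarked edges. The net flow of $Z''$ across a cut $\delta$ is at most $q(\delta)$. By (4.3) and Theorem 2.3(d), some flow $f$ has the same node imbalances as $Z''$ and satisfies
$$|f_a|\le(420R+\zeta)c_a\quad(a\notin T),\qquad|f_e|\le\zeta c_e\le2\zeta\quad(e\in T).$$
Then $y=Z'+f$ is a circulation, and $|y|\le421R\,c$.

By the Cauchy–Schwarz inequality, the exceptional event contributes at most $\sigma/\sqrt{31}<\sigma/4$ to $\mathbb E|Z_e|$. So (4.2) gives
$$\mathbb E|y_e|\ge\frac\sigma4-2\zeta\ge\frac{\sqrt R}{10}-\frac{\sqrt R}{20}=\frac{\sqrt R}{20}.$$
Multiplying $y$ by $20/\sqrt R$ proves the lemma, since $\sqrt R=O(\log n)$. □

**4.3. The construction.** Let $w$ be a cycle load with weights $\lambda_W$. Replacing each weight by a rational number between half of it and all of it costs a factor of 2. We therefore assume that the weights are rational. For each $\tau=2^j$ with $j$ an integer, let
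$$T_\tau=\{e:\tau\le w_e<2\tau\}.$$
For each nonempty $T_\tau$, perform the following steps.

(i) Keep the cycles that meet $T_\tau$ and contain no arc of load below $\tau/(4m)$. Let $w^\tau$ be their load.

(ii) Apply Lemma 4.1 to the support of $w^\tau$, with weights $c=w^\tau/\tau$ and marked set $T_\tau$.

(iii) Apply Lemma 4.2 to each piece. Send the resulting flow along the walks of the routed edges and multiply it by $\tau$. This gives a circulation $y^{\tau,U}$ in $G$.

We first check that step (ii) is legitimate. The cycles containing an arc of load below $\tau/(4m)$ have total weight at most $\tau/4$. So $3/4\le c_e<2$ on $T_\tau$. Since $c$ is itself a cycle load, Theorem 2.1(b) gives the rest of (4.1).

Let $\omega$ be the smallest load of an arc on a cycle of positive weight. This cycle is kept only when $\omega/2<\tau\le4m\omega$, and hence for at most $L=\lceil\log(8m)\rceil$ values of $\tau$. Thus $\sum_\tau w^\tau\le Lw$. Lemmas 4.1(a) and 4.2 now give
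$$\sum_{\tau,U}|y^{\tau,U}|\le(2KL\log n)\,w.\tag{4.4}$$

Let $y$ be the sum of the circulations $y^{\tau,U}$, each multiplied by a fresh independent uniform sign. Suppose that $e\in T_\tau$ lies in the piece $H_U$. By Lemma 4.1(c), no other edge of this piece is routed through $e$. Hence $\mathbb E|y_e^{\tau,U}|\ge\tau>w_e/2$. Averaging over the signs of all other terms and applying Jensen's inequality gives
$$\mathbb E|y_e|\ge\mathbb E|y_e^{\tau,U}|>w_e/2.$$
Dividing $y$ by the factor in (4.4) proves the circulation theorem.

**Theorem 4.3.** *Let $w\ge0$ satisfy the equivalent conditions of Theorem 2.1. There is a random circulation $y$ such that $|y|\le w$ always, and*
$$\mathbb E|y_e|\ge w_e/\kappa\quad\text{for every arc }e,\qquad\kappa=8KL\log n=O(\log^2m).$$
*In particular, this $\kappa$ is admissible.*

Combining this with Section 3 gives the main result.

**Theorem 4.4.** *Let $\bar x$ be optimal for an SCCF problem with $m$ arcs, finite capacities and finite convex costs. With $\alpha=2\kappa=O(\log^2m)$, every $\Delta\ge0$ satisfies*
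$$\{\rho\ge0:B(\rho)\le\Delta\}\subseteq\mathcal T(\Delta)\subseteq\alpha\,\{\rho\ge0:B(\rho)\le\Delta\}.$$
*Suppose also that the data are rational and the costs are piecewise linear with explicitly listed pieces. Then the set on the left is the projection of a polyhedron with a description of polynomial size. Moreover, the numbers $\theta^*(\rho,\Delta)$ and $\operatorname{diam}(\rho,\Delta)$ can be approximated within the factor $\alpha$ in deterministic polynomial time.*

*Proof.* The inclusions follow from Theorems 3.3 and 4.3.

For piecewise linear costs, the maximum in (2.2) is attained at a bound or a breakpoint. So $g_e$ is the maximum of an explicit list of affine functions. Condition (3.3), together with the requirement that the sum in (3.2) be at most $\Delta$, is then a linear system of polynomial size in $\rho,\pi,s,\psi$ and auxiliary variables. The infimum in (3.2) is attained, since it is the value of a feasible linear program that is bounded below. Hence this system projects onto the set on the left.

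Maximizing $\theta$ subject to $\theta\rho$ lying in this projection approximates $\theta^*$ within $\alpha$. By Theorem 2.1(c), the number $D$ of Corollary 3.4 is also the value of a linear program of polynomial size. □

## 5. Concluding remarks

We have characterized the simultaneous tolerance set of an optimal convex cost flow, for every permitted loss, up to a factor $O(\log^2m)$. No basis is involved, so degeneracy does not weaken the guarantee. Taking zero costs in Theorem 4.4 approximates the weighted $\ell_1$ diameter of any rational flow polytope with finite capacities.

The network structure is essential for Theorem 4.3. Let $M$ be a Hadamard matrix of order $r$, and consider the vectors $(\xi,M\xi)$ with all entries in $[-1,1]$. Each coordinate can reach 1. But $\|\xi\|_2\le1$, so the first $r$ coordinates have average absolute value at most $1/\sqrt r$.

The correct order of the factor remains open, both for the bound $B$ and in Theorem 4.3. It lies between $\sqrt{\log m}$ and $\log^2m$. For $\Delta>0$, Theorem 3.5 does not exclude a constant factor approximation by a different method. Finally, we have used error ranges that are symmetric about the nominal costs, and we make no claim for one-sided ranges.
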